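# Disagreement Alone Makes the Worst-Case Step Size of Decentralized Damped Limited-Memory BFGS Exponentially Small in the Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Zhang, Liu, So and Ling proved that damped limited-memory BFGS with gradient tracking converges linearly under a step-size bound that is exponentially small in the memory size $M$. We show that this dependence is unavoidable in the worst case, and we nearly determine its base. Let $\Omega=4\tilde L(\beta+\epsilon)$, where $\tilde L,\beta,\epsilon,\mathcal B$ are the safeguard parameters of the method. With exact gradients, a step size of order $(\Omega^2+9)^{-M}$ suffices on smooth strongly convex problems. Conversely, let $\mathcal B\tilde L\ge1$ and $1<\Lambda<\max\{\Omega^2,4\}$. For all large $M$ and every step size at least $\Lambda^{-M}$, there are a planar least-squares problem, a network of $8(M+1)$ nodes and an initial point from which the method diverges. The gradients are exact, all Hessians are multiples of the identity, and the bounds on smoothness, strong convexity and mixing depend only on $\Lambda$ and the safeguard parameters. On this problem class the best worst-case iteration complexity with a constant step size is exponential in $M$, whereas that of regularized limited-memory DFP is $O(M)$.

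**Index Terms**—decentralized optimization, gradient tracking, damped limited-memory BFGS, lower bounds

## I. Introduction

In decentralized learning, $n$ nodes of an undirected network cooperate to solve
$$x^*=\arg\min_{x\in\mathbb R^d}F(x),\qquad F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where only node $i$ knows $f_i$. Zhang, Liu, So and Ling [1], [2] combine gradient tracking with local quasi-Newton matrices $H_i^k$. With exact gradients, their framework reads
$$\begin{aligned}\mathbf x^{k+1}&=\mathbf W\mathbf x^k-\alpha\mathbf d^k,\qquad d_i^k=H_i^kg_i^k,\\ \mathbf g^{k+1}&=\mathbf W\mathbf g^k+\nabla f(\mathbf x^{k+1})-\nabla f(\mathbf x^k),\end{aligned}\tag{2}$$
with $\mathbf g^0=\nabla f(\mathbf x^0)$. Their stochastic method reduces to (2), for any batch size, when all samples on a node coincide. A lower bound for (2) therefore applies to it as well. We use the problem class of [1].

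**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $F$ is $\mu$-strongly convex. The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, with $\|W-\frac1n1_n1_n^T\|_2\le\sigma<1$. We write $\mathcal P(L,\mu,\sigma)$ for the set of these instances, with $n$ and $d$ arbitrary.

The convergence theorem of [1] requires
$$M_1I_d\preceq H_i^k\preceq M_2I_d\quad\text{for all }i,k,\tag{3}$$
and a step size $\alpha=O(M_1/M_2^2)$. For damped limited-memory BFGS, [2, Theorem 2] gives $M_2$ of order $(1+\omega)^{2M}$, where $\omega=4(\mathcal B+\epsilon)(\tilde L+\frac1{\beta+\epsilon})$. In [2, Remark 2] it is conjectured that errors due to sampling and to disagreement build up as the memory grows. A large eigenvalue bound does not by itself show that the method needs a small step, because the pairs that attain the bound may never occur in a run.

In the centralized setting, eigenvalue bounds that are exponential in $M$ go back to Liu and Nocedal [3]. They appear in stochastic analyses [4]–[6] and in recent safeguarded variants [7]. These are upper bounds. Failures of quasi-Newton methods with line searches are known on nonconvex functions [8], [9], on nonsmooth functions [10], and for DFP [11]. From [8], [9] we borrow the idea of a trajectory that repeats itself up to a linear transformation.

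In the decentralized setting, pairs formed from tracked gradients are also used in [12]–[14]. The unified analysis in [14] again needs $\alpha=O(M_1/M_2^2)$. Exact worst-case rates are available for first-order gradient tracking [15]. We know of no earlier lower bound on the effect of the memory size in these methods.

In this paper we bound that effect from both sides. Define
$$\Omega=4\tilde L(\beta+\epsilon),\qquad\Lambda_-=\max\{\Omega^2,4\},\qquad\Lambda_+=\Omega^2+9.\tag{4}$$
Theorem 1 shows that a step size of order $\Lambda_+^{-M}$ suffices for (2). Theorem 2, the main result, assumes $\mathcal B\tilde L\ge1$. It shows that for each $1<\Lambda<\Lambda_-$ there is a class $\mathcal P(L,\mu,\sigma)$ in which, for large $M$, every $\alpha\ge\Lambda^{-M}$ diverges on some least-squares instance from some initial point. On the same cost $F$, a single machine has matrices bounded independently of $M$. This confirms the disagreement part of the conjecture in the worst-case sense.

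The proof has two stages. Section III constructs an outward spiral on which the mixing term prevents BFGS from correcting a large eigenvalue. This spiral presupposes a full memory. Section IV shows that it can be reached from the empty memory with which the method starts.

**Notations.** We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Bold letters stack the variables of all nodes, $\nabla f(\mathbf x)$ stacks the local gradients, and $\mathbf W=W\otimes I_d$. In Sections III and IV we identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and let $a\cdot b=\operatorname{Re}(a\bar b)$. There $|\cdot|$ of a complex vector is the largest modulus of its entries.

## II. Damped Limited-memory BFGS and a Sufficient Step Size

### A. The Method

We omit the node index. The parameters are $0<\beta\le\mathcal B$, $\epsilon\ge0$, $\tilde L>0$ and $M\ge1$. For a pair $s=x^{p+1}-x^p$, $y=g^{p+1}-g^p$, set
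$$h=\min\Big\{\max\Big\{\frac{s^Ty}{\|y\|^2},\beta\Big\},\mathcal B\Big\},\quad c=\frac1{h+\epsilon},\quad \hat y=\theta y+(1-\theta)cs.\tag{5}$$
Here $\theta=\min\{\tilde\theta,\tilde L\|s\|/\|y\|\}$, where
$$\tilde\theta=\frac{0.75c\|s\|^2}{c\|s\|^2-s^Ty}\ \text{ if }s^Ty\le0.25c\|s\|^2,\qquad\tilde\theta=1\ \text{ otherwise.}$$
As in [2, Algorithm 2], each pair is damped once and then stored. We take the reference matrix of the damping to be the initial matrix $hI_d$ of the iteration that creates the pair.

The matrix $H^k$ is obtained from $h^{k-1}I_d$ by applying
$$H\leftarrow V^THV+\frac{ss^T}{s^T\hat y},\qquad V=I_d-\frac{\hat ys^T}{s^T\hat y},\tag{6}$$
to the last $\min\{k,M\}$ pairs in chronological order. We call these pairs the *window*. The matrix $H^0$ is a fixed multiple of $I_d$ between $\beta I_d$ and $\mathcal BI_d$. If $y=0$ we put $h=\beta$ and $\theta=\tilde\theta$, and if $s=0$ we omit the update. Neither case occurs in the divergent runs below. Let
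$$\bar m=4(\mathcal B+\epsilon),\qquad\bar\chi=\tilde L+\frac1{\beta+\epsilon}.$$

### B. Bounded Eigenvalues and Linear Convergence

The first lemma shows that the angle between $s$ and $\hat y$ has a bound that does not involve $\mathcal B$.

**Lemma 1.** Every pair with $s\ne0$ satisfies
$$s^T\hat y\ge\|s\|^2/\bar m,\qquad\|\hat y\|\le\bar\chi\|s\|,\qquad\|s\|^2\|\hat y\|^2\le\Lambda_+(s^T\hat y)^2.\tag{7}$$

*Proof.* Let $\|s\|=1$. Then $s^T\hat y=c-\theta(c-s^Ty)\ge c/4$. This follows from $\theta\le1$ if $s^Ty>c/4$, and from $\theta\le\tilde\theta$ otherwise. Together with $\theta\|y\|\le\tilde L$, it gives the first two bounds.

Let $y_\perp$ be the component of $y$ orthogonal to $s$. The tangent of the angle between $s$ and $\hat y$ is
$$T=\theta\|y_\perp\|/s^T\hat y\le4(h+\epsilon)\theta\|y_\perp\|.$$
We may assume $T>0$. If $h=\beta$, then $T\le\Omega$. If $h>\beta$, then $h\le s^Ty/\|y\|^2$, so $s^Ty>0$ and $T\le T_0\triangleq\|y_\perp\|/s^Ty$. Moreover $h\|y_\perp\|\le T_0/(1+T_0^2)\le1/T$. In both cases $T\le\Omega+4/T$. Hence $T^2\le(\Omega^2+T^2)/2+4$, which gives $1+T^2\le\Lambda_+$. ∎

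To compare the exponents in the two directions, we need a step-size condition of order $1/M_2$. A variant of the usual potential argument provides it. Let $\delta=1-\sigma$, let bars denote network averages, and let tildes denote deviations from them. Define
$$\mathcal E_k=\|\tilde{\mathbf g}^k\|+\frac{4L}\delta\|\tilde{\mathbf x}^k\|,\qquad\Phi_k=n\big(F(\bar x^k)-F(x^*)\big)+\frac\delta L\mathcal E_k^2.\tag{8}$$

**Lemma 2.** Under Assumption 1 and (3), if $\alpha\le\delta^2/(105LM_2)$, then $\Phi_{k+1}\le(1-\alpha\mu M_1/2)\Phi_k$.

*Proof.* Let $\mathbf u=-\alpha\mathbf d^k$. From (2),
$$\|\tilde{\mathbf x}^{k+1}\|\le\sigma\|\tilde{\mathbf x}^k\|+\|\mathbf u\|,\qquad\|\tilde{\mathbf g}^{k+1}\|\le\sigma\|\tilde{\mathbf g}^k\|+L(2\|\tilde{\mathbf x}^k\|+\|\mathbf u\|).$$
Thus $\mathcal E_{k+1}\le(1-\delta/2)\mathcal E_k+5L\|\mathbf u\|/\delta$, and by convexity
$$\mathcal E_{k+1}^2\le(1-\delta/2)\mathcal E_k^2+50L^2\|\mathbf u\|^2/\delta^3.$$
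Since $\bar g^k$ is the average of the local gradients, $\|\mathbf g^k-1_n\otimes\nabla F(\bar x^k)\|\le\mathcal E_k$. Put $U=-\mathbf u^T\mathbf g^k$. Smoothness gives
$$nF(\bar x^{k+1})-nF(\bar x^k)\le-U+\mathcal E_k\|\mathbf u\|+\tfrac L2\|\mathbf u\|^2.$$
Using $\mathcal E_k\|\mathbf u\|\le\frac{\delta^2}{8L}\mathcal E_k^2+\frac{2L}{\delta^2}\|\mathbf u\|^2$ and $\|\mathbf u\|^2\le\alpha M_2U$, we obtain
$$\Phi_{k+1}\le\Phi_k-\tfrac12U-\tfrac{3\delta^2}{8L}\mathcal E_k^2.$$
Finally, $U\ge\alpha M_1\|\mathbf g^k\|^2\ge\alpha M_1\big(\mu n(F(\bar x^k)-F(x^*))-\mathcal E_k^2\big)$. The claim follows from $\alpha M_1/2\le\delta^2/(8L)$ and $\alpha\mu M_1/2\le\delta/4$. ∎

**Theorem 1.** Damped limited-memory BFGS satisfies (3) with
$$M_1=\big(1/\beta+M\bar\chi\sqrt{\Lambda_+}\big)^{-1},\qquad M_2=\bar m\Lambda_+^M.$$
Under Assumption 1, iteration (2) converges linearly whenever $\alpha\le(1-\sigma)^2\Lambda_+^{-M}/(105L\bar m)$.

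*Proof.* By Lemma 1, $\|V\|_2^2\le\Lambda_+$. Each update therefore takes $\|H\|_2$ to at most $\Lambda_+\|H\|_2+\bar m$, and $\|H^k\|_2\le\Lambda_+^M(\mathcal B+\bar m/8)\le M_2$. The inverse form of (6) shows that each update increases $\|H^{-1}\|_2$ by at most $\|\hat y\|^2/s^T\hat y\le\bar\chi\sqrt{\Lambda_+}$. Now apply Lemma 2. ∎

## III. A Rotating Divergent Orbit

### A. The Update in the Plane

For a pair with $s,y\in\mathbb C\setminus\{0\}$, call $\chi=y/s$ its *ratio*. Then $h$ is the clipped value of $\operatorname{Re}(1/\chi)$, and $\hat y=\hat\chi s$. Both $h$ and $\hat\chi$ are continuous functions of $\chi\neq0$. We call $\chi$ *regular* if they are smooth near $\chi$, and *undamped* if $\hat\chi=\chi$. Three facts follow from (5).

- **(F1)** Let $|\chi|<\tilde L$. Suppose that either $\operatorname{Re}\chi>\frac1{4(\beta+\epsilon)}$, or $|\arg\chi|<\pi/3$ and $\operatorname{Re}(1/\chi)<\mathcal B$. Then $\chi$ is undamped, and it is regular if $\operatorname{Re}(1/\chi)\notin\{\beta,\mathcal B\}$. In the second case this uses $h\operatorname{Re}\chi\ge\cos^2(\arg\chi)>1/4$.
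- **(F2)** If $\operatorname{Re}\chi>\max\{\tilde L,1/\beta\}$, then $\chi$ is regular, $h=\beta$ and $\theta=\tilde L/|\chi|$.
- **(F3)** As $\chi\to0$, we have $\arg\hat\chi\to0$, because $\operatorname{Re}\hat\chi\ge1/\bar m$ and $|\operatorname{Im}\hat\chi|\le|\chi|$.

Let $e_p$ and $v_p$ be the unit vectors along $s^p$ and $\hat y^p$. Put $\kappa_p=e_p\cdot v_p$ and $m_p=|s^p|^2/(s^p\cdot\hat y^p)\le\bar m$.

**Lemma 3.** If the window consists of pairs $p_0,\dots,k-1$ with nonzero steps, then
$$H^kg=\lambda_{k-1}(g\cdot\mathrm iv_{k-1})\,\mathrm iv_{k-1}+m_{k-1}(g\cdot e_{k-1})\,e_{k-1},\tag{9}$$
where $\lambda_{p_0}=h^{k-1}/\kappa_{p_0}^2$ and
$$\lambda_p=\ell_p^2\lambda_{p-1}+m_{p-1}\frac{1-(e_p\cdot e_{p-1})^2}{\kappa_p^2},\qquad\ell_p=\frac{e_p\cdot v_{p-1}}{\kappa_p}.\tag{10}$$

*Proof.* As a real matrix, $V=(\mathrm ie_p)(\mathrm iv_p)^T/\kappa_p$, since both sides annihilate $v_p$ and fix $\mathrm ie_p$. Substitute this into (6) and use induction. ∎

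A step produced entirely by the first term of (9) is orthogonal to the previous $\hat y$. It gives $\ell_p=0$ and erases the large eigenvalue. In (2) the step also contains a mixing term, which can keep $|\ell_p|$ above one.

Fix $z=-re^{-\mathrm i\psi}$ with $r>1$ and $0<\psi<\pi$. We call $(z^{-k}x^k,z^{-k}g^k)$ the *normalized point* of a node at time $k$. The method commutes with rotations and scalings. Hence, for $k\ge M$, we have $d^k=z^k\mathcal K$, where $\mathcal K$ is a fixed function of $z$ and the last $M+1$ normalized points.

If these points all equal $(X,G)$, then every pair has ratio $G/X$. Let $\phi$ be the argument of the damped ratio. Every $\ell_p$ then equals the *growth factor*
$$\ell=-\cos\psi+\sin\psi\tan\phi.\tag{11}$$
It increases with $\phi$, from $-\cos\psi$ at $\phi=0$ to $1$ at $\phi=(\pi-\psi)/2$.

### B. The Network

We work with a reduced system. It has two *core* nodes $1,2$ and $2(M+1)$ *relays* $i\ge3$. Each relay has a *port* $o_i\in\{(0,1)^T,(\nu,1)^T\}$, where $0<\nu\le1$, and a label $j_i\in\{1,\dots,M+1\}$. Every combination of port and label occurs once.

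Let $x_c=(x_1,x_2)^T$, define $g_c$ and $d_c$ likewise, and put
$$Q=\begin{pmatrix}w_1&q\\q&w_2\end{pmatrix},\qquad A=\begin{pmatrix}a_1&0\\0&a_2\end{pmatrix},\qquad q,a_1,a_2>0.$$
For a small coupling $t>0$, the reduced system is
$$\begin{aligned}x_c^{k+1}&=Qx_c^k-\alpha d_c^k+t\textstyle\sum_{i\ge3}o_ix_i^k,\\ g_c^{k+1}&=Qg_c^k+A(x_c^{k+1}-x_c^k)+t\textstyle\sum_{i\ge3}o_ig_i^k,\\ x_i^{k+1}&=tj_ix_i^k+o_i^Tx_c^k-\alpha d_i^k,\\ g_i^{k+1}&=tj_ig_i^k+o_i^Tg_c^k,\qquad g_i^0=0\quad(i\ge3).\end{aligned}\tag{12}$$
Each node computes its direction by (5) and (6). All $x_i^0$, and also $g_c^0$, are arbitrary.

**Lemma 4.** Let $\delta>0$ and $\max\{|w_1|,|w_2|\}+q\le1-2\delta$. For small $t$, every solution of (12) is realized by a run of (2) on $n=8(M+1)$ nodes with $\sigma=1-\delta$. Each local cost is zero or of the form $\frac{a_1}2\|x-b\|^2$ or $\frac{a_2}2\|x-b\|^2$. Moreover $x^*=0$ and $\nabla^2F=\frac{a_1+a_2}4I_2$.

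*Proof.* Take $M+1$ copies of the core and one copy of each relay, which gives $n/2$ nodes. Define a symmetric matrix $S$ on these nodes. It has a block $Q$ on each core copy, the diagonal entry $tj_i$ at relay $i$, and the entries $\sqrt{t/(M+1)}\,o_i$ between relay $i$ and each core copy.

For small $t$, the absolute row sums of $S$ are at most $1-\delta$. Add $2\delta/n$ to each entry of the matrix $(|S_{ij}|)$, and increase the diagonal to obtain a stochastic matrix $P$. Then
$$W=\frac12\begin{pmatrix}P+S&P-S\\P-S&P+S\end{pmatrix}$$
is symmetric and stochastic, with all entries at least $\delta/n$. Hence $\|W-\frac1n1_n1_n^T\|_2\le1-\delta$. Also $W(v;-v)=(Sv;-Sv)$ for every $v$.

In the first half of the network, give each copy of core node $i$ the cost $\frac{a_i}2\|x-b_i\|^2$ with $b_i=x_i^0-g_i^0/a_i$. In the second half use $-b_i$. Give the relays zero cost. Start the first half from the values in (12), with the relay variables multiplied by $\sqrt{t(M+1)}$, and start the second half from their negatives. By induction the copies stay equal, the two halves stay opposite, and (2) becomes (12). ∎

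### C. Construction of the Orbit

We seek a solution of the recursions (12) for $k\ge M$ of the form $x_i^k=z^kX_i$, $g_i^k=z^kG_i$. We prescribe
$$X_1=1,\qquad G_1=\chi=|\chi|e^{-\mathrm i\vartheta},\qquad0<\vartheta<\pi/2,$$
with $\chi$ undamped. The angle $\psi$ ranges over an interval $I=[\psi_0,\psi_1]\subset(\vartheta,\vartheta+\pi/2)$.

Let $\upsilon=(1-1/z)/|1-1/z|$ and $D=\mathrm i(\operatorname{Im}\upsilon)\upsilon\chi$. By (9), the normalized direction $\mathcal K_1$ of node 1 satisfies
$$|\mathcal K_1+\lambda(\psi)D|\le\bar m|\chi|,\tag{13}$$
where $\lambda(\psi)$ is the last value in (10). By (10) and (11),
$$\beta\,\ell(\psi)^{2M-2}\le\lambda(\psi)\le\frac{\bar m}{\cos^2\vartheta}\sum_{j<M}\ell(\psi)^{2j},\qquad\ell(\psi)=-\frac{\cos(\psi-\vartheta)}{\cos\vartheta}.\tag{14}$$

Fix $0<\varsigma<\pi/4$ and define $w_2$ by $\arg(z-w_2)=\pi/2-\varsigma$. We write the core equations as
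$$\begin{aligned}z-w_1-qX_2-\tau D&=E_1,\\(z-w_2)X_2-q&=E_2,\\(z-w_1)\chi-qG_2-(z-1)a_1&=E_3,\\(z-w_2)G_2-q\chi-(z-1)a_2X_2&=E_4.\end{aligned}\tag{15}$$
Here $\tau$ stands for $\alpha\lambda(\psi)$, and $E$ collects the remaining terms.

Suppose that $D\notin\mathbb R$ and that $E$ is small. The second equation determines $X_2$, and the first determines the real numbers $w_1,\tau$. The last two determine $G_2$ and the real numbers $a_1,a_2$, because $X_2/(z-w_2)\notin\mathbb R$. The solution is continuous in $(\psi,E)$. For $E=0$ we call it the *reference solution*. It satisfies
$$X_2=\frac q{z-w_2},\qquad a_1+a_2X_2^2=\frac{\tau D\chi}{z-1},\qquad\frac{G_2}{X_2}=\chi+a_2\frac{z-1}{z-w_2}.\tag{16}$$
The reference values of relay $i$ are $(o_i^TX_c/z,\,o_i^TG_c/z)$. We call node 2 and the relays *side nodes*.

A *design* is a choice of $\chi,I,\varsigma,q,r,\nu$ and a number $\Lambda_s>0$ such that the following hold for all $\psi\in I$.

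- **(D1)** The ratio $\chi$ is undamped and regular.
- **(D2)** We have $D\notin\mathbb R$. The reference solution has $\tau,a_1,a_2>0$ and $\max\{|w_1|,|w_2|\}+q<1$.
- **(D3)** Each side node has nonzero reference values, a regular ratio, and a growth factor with $\ell^2<\Lambda_s$.

A design does not depend on $M$ or $\alpha$.

**Lemma 5.** (a) Let $\chi$ be undamped and regular, and let $1<\Lambda<\sec^2\vartheta$. There is a design with $\Lambda_s<1$, $\ell(\psi_0)^2>\Lambda$ and $\ell(\psi_1)^2<1$.

(b) For $1<\Lambda<4$ there are $C,\delta>0$, depending only on $\Lambda$, with the following property. If $C/\mathcal B\le L\le\tilde L$, there is a design with $\psi_0<\psi_1$, $\Lambda_s=\sqrt\Lambda$ and $\ell(\psi)^2>\Lambda$ on $I$. Its reference solution has $4L/C\le a_1,a_2\le L/2$ and $\max\{|w_1|,|w_2|\}+q\le1-3\delta$.

*Proof.* Given $I$, we choose first $\varsigma$, then $q$ and $r-1$, and finally $\nu$ sufficiently small. All limits below are uniform on $I$.

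At $r=1$ and $q=0$ we have $\upsilon=e^{\mathrm i\psi/2}$ and $\arg D=\pi/2+\psi/2-\vartheta\in(0,\pi)$. The first equation of (15) then gives $\tau>0$ and
$$w_1=-\frac{\cos(3\psi/2-\vartheta)}{\cos(\psi/2-\vartheta)},\qquad1-w_1^2=\frac{\sin\psi\,\sin(2\psi-2\vartheta)}{\cos^2(\psi/2-\vartheta)}>0.$$
Also $w_2=-\cos\psi-\sin\psi\tan\varsigma$ lies in $(-1,1)$ for small $\varsigma$.

At $r=1$ we have $\arg(z-1)=\pi-\psi/2$. The argument of $D\chi/(z-1)$ is therefore $\psi-2\vartheta-\pi/2$. For small $\varsigma$, this lies strictly between $\arg X_2^2=-\pi+2\varsigma$ and $0$. By (16) and continuity, (D2) holds for small $q$ and $r-1$, and $a_2$ is of order $|\chi|/q^2$. Consequently, as $q\to0$ and $r\to1$,
$$|G_2/X_2|/|\chi|\to\infty,\qquad\arg(G_2/X_2)\to(\pi-\psi)/2+\varsigma.$$
The relay ratios tend to $G_2/X_2$ as $\nu\to0$.

For (a), take $\psi_0$ slightly above $\vartheta$, and take $\psi_1\in(2\vartheta,\vartheta+\pi/2)$. The two inequalities for $\ell$ follow from (14). Fact (F2) applies to the side ratios, and their damped values approach
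$$\tilde Le^{\mathrm i(\pi-\psi)/2}+\frac1{\beta+\epsilon}.$$
The argument of this number lies strictly between $0$ and $(\pi-\psi)/2$. By (11) and compactness, (D3) holds with some $\Lambda_s<1$.

For (b), take $\vartheta<\pi/3<\psi_0<\psi_1$, all so close to $\pi/3$ that $\ell(\psi)^2>\Lambda$ on $I$. The arguments of the side ratios approach $(\pi-\psi)/2<\pi/3$. If these ratios are undamped, their growth factors approach $1$ by (11). Fix $\varsigma,q,r,\nu$ accordingly. These choices depend only on $\Lambda$.

The reference values $a_1,a_2$ and the side ratios are proportional to $|\chi|$, while $w_1,w_2$ do not depend on it. Choose $|\chi|$ in $(L/(2C'),L/C')$ for a large $C'=C'(\Lambda)$, and take $C$ large in terms of $C'$. Then the bounds on $a_1,a_2$ hold, and all ratios have moduli in $(1/\mathcal B,\tilde L)$. By (F1) they are undamped. At the midpoint of $I$, regularity excludes at most three values of $|\chi|$. Avoid these values and shrink $I$ around its midpoint. ∎

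Fix a design. We call a normalized point of a side node *calm* if both of its entries are within $\eta_0$ of the reference values. Let $\Sigma=\sum_{j=0}^M\Lambda_s^j$.

**Lemma 6.** There are $\eta_0>0$ and $C\ge1$, depending only on the design and the safeguard parameters, such that the following hold with $C_M=C\Sigma^2$.

(a) A pair joining two calm points has $s,y\neq0$ and a regular ratio. On sequences of $M+1$ calm points, $\mathcal K$ is smooth, bounded by $C_M$, and $C_M$-Lipschitz in the maximum norm.

(b) Suppose that a window consists of pairs with sufficiently small nonzero ratios, followed by pairs joining calm points. Either part may be empty, and the smallness may depend on $M$. Then $\|H\|_2\le C_M$.

*Proof.* By (D3) and compactness of $I$, we can choose $\eta_0$ so that pairs joining calm points have ratios in a compact regular set, and consecutive such pairs have $\ell_p^2\le\Lambda_s$. The coefficients in (9) and (10) are then smooth functions of at most three consecutive normalized points, with bounded derivatives. Thus (10) gives $\lambda_p=O(\Sigma)$. For two calm sequences at distance $\varepsilon$, it gives
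$$|\lambda_p-\lambda_p'|\le\Lambda_s|\lambda_{p-1}-\lambda_{p-1}'|+O(\Sigma\varepsilon).$$
Hence $|\lambda_p-\lambda'_p|=O(\Sigma^2\varepsilon)$, which proves (a).

As the ratios tend to zero, (F3) gives $v_p-e_p\to0$, so (10) gives $\lambda_p\le(1+o(1))\max\{\lambda_{p-1},\bar m\}$. Thus $\lambda_p\le2\bar m$ on the first part of the window. The next pair has $\ell_p^2\le\Lambda_+$ by Lemma 1, and all later pairs have $\ell_p^2\le\Lambda_s$. This proves (b). ∎

We now restore the terms collected in $E$. Let $c_0>0$ be sufficiently small, depending only on the design and the safeguard parameters. Consider the conditions
$$\alpha C_M\le c_0,\qquad\alpha\lambda(\psi_0)\ge1/c_0,\qquad\alpha\lambda(\psi_1)\le c_0.\tag{17}$$

**Lemma 7.** Under (17), for every sufficiently small $t$ there are $\psi\in I$, parameters $w_1,a_1,a_2$, and amplitudes $X_i,G_i$ such that $(z^kX_i,z^kG_i)$ satisfies the recursions (12) for $k\ge M$. The side amplitudes are within $\eta_0/4$ of their reference values. The parameters are within any prescribed distance of theirs, provided that $c_0$ is small enough.

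*Proof.* Consider $\psi\in I$ and complex numbers $E_1,\dots,E_4$ and $\tilde E_i$, $i\ge3$, all of modulus at most $\varepsilon$. Solve (15) together with
$$(z-tj_i)X_i=o_i^TX_c+\tilde E_i,\qquad(z-tj_i)G_i=o_i^TG_c.$$
For small $\varepsilon$ independent of $M$, and for small $t$, the solution is continuous and has the required closeness to the reference solution. In particular, $\tau$ stays in a compact subset of $(0,\infty)$ that does not depend on $M$.

Let $\mathcal K_i$ be the normalized direction of node $i$ on the constant sequence $(X_i,G_i)$. Define new values by
$$\begin{aligned}(E_1,E_2)^T&\leftarrow-\alpha\big(\mathcal K_1+\lambda(\psi)D,\ \mathcal K_2\big)^T+t\textstyle\sum_{i\ge3}o_iX_i,\\(E_3,E_4)^T&\leftarrow t\textstyle\sum_{i\ge3}o_iG_i,\qquad\tilde E_i\leftarrow-\alpha\mathcal K_i.\end{aligned}$$
Replace $\psi$ by the projection of $\psi+\alpha\lambda(\psi)-\tau$ onto $I$. By (13), Lemma 6 and (17), the new errors have modulus at most $\varepsilon$ when $c_0$ and $t$ are small. Brouwer's theorem gives a fixed point.

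By (17), $\alpha\lambda(\psi)-\tau$ is positive at $\psi_0$ and negative at $\psi_1$. The fixed point therefore has $\tau=\alpha\lambda(\psi)$, and its equations are exactly (12). ∎

## IV. Divergence from an Empty Memory

### A. Reaching the Orbit

The orbit of Lemma 7 is not yet a run of the method, since the windows are incomplete during the first $M$ steps. We choose the initial values of the relays to supply the missing part of these steps. The relays do not become exactly silent afterwards, and we do not know that the orbit is stable. We handle both difficulties with the Lyapunov–Perron construction of stable manifolds.

**Lemma 8.** Under (17), there are arbitrarily small $t>0$ for which (12), with the parameters of Lemma 7, has a solution satisfying $|x_1^k|\ge r^k/2$ for all $k\ge0$.

*Proof.* Fix $M$ and $\alpha$. Let $t\to0$ along a sequence on which the parameters and amplitudes of Lemma 7 converge. The symbol $O(\cdot)$ refers to this limit, and is uniform in $k$ and in the sequence $\Delta$ introduced below.

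*Step 1: The core map.* Let $\zeta$ list $M+1$ consecutive normalized points of the core, the newest being $(\xi,\gamma)$. Let $\Psi_t$ discard the oldest point and append $(\xi',\gamma')$, where
$$\begin{aligned}z\xi'&=Q\xi-\alpha\mathcal K_c(\zeta)+t\textstyle\sum_{i\ge3}o_iX_i,\\z\gamma'&=Q\gamma+A(z\xi'-\xi)+t\textstyle\sum_{i\ge3}o_iG_i.\end{aligned}\tag{18}$$
Here $\mathcal K_c$ stacks the normalized directions of nodes 1 and 2. The orbit is a fixed point $\zeta_t^*$ of $\Psi_t$. Both core ratios are regular, so $\Psi_t$ is smooth near $\zeta_t^*$, jointly with its parameters. Let $J$ be the limit of its real Jacobian at $\zeta_t^*$.

Choose $\varrho<1$ with $\varrho^{M+1}\ge1/2$ that is not the modulus of an eigenvalue of $J$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\varrho$. On sequences with norm $\|u\|_\varrho=\sup_{k\ge0}\varrho^{-k}|u^k|$, the operator
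$$(\mathcal Gu)^k=\sum_{j<k}J^{k-1-j}\Pi_-u^j-\sum_{j\ge k}J^{k-1-j}\Pi_+u^j$$
is bounded. Negative powers are taken on the range of $\Pi_+$. The sequence $\Delta=\mathcal Gu$ satisfies $\Delta^{k+1}=J\Delta^k+u^k$.

Put $N_t(\Delta^k)=\Psi_t(\zeta_t^*+\Delta^k)-\zeta_t^*-J\Delta^k$. Choose $\eta\le\min\{1/2,\eta_0/32\}$ so small that, for small $t$,
$$|N_t(\Delta^k)|\le|\Delta^k|/(2\|\mathcal G\|)\quad\text{whenever }|\Delta^k|\le\eta.$$
We also require that pairs joining core points within $\eta$ of the orbit have $s,y\ne0$. The set $\mathcal X=\{\Delta:\|\Delta\|_\varrho\le\eta\}$ is convex, and it is compact in the supremum norm.

*Step 2: Initial values of the relays.* Given $\Delta\in\mathcal X$, let $(\xi_c^k,\gamma_c^k)$ be the newest point of $\zeta^k=\zeta_t^*+\Delta^k$. Put $x_c^k=z^k\xi_c^k$ and $g_c^k=z^k\gamma_c^k$. Let $d_c^k$ be the directions that the method computes from these sequences, starting with an empty memory. Define the defects
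$$\varphi^k=\alpha\big(d_c^k-z^k\mathcal K_c(\zeta^k)\big)\quad(k<M),\qquad\varphi^k=0\quad(k\ge M).$$
The two ports form a basis. For $k<M$ we can therefore write $\varphi^k=\sum_oo\,\varphi_o^k$ with $\varphi_o^k=O(1)$. For each port $o$, choose the initial values of its relays by solving the Vandermonde system
$$t\sum_{i:\,o_i=o}(tj_i)^kx_i^0=\begin{cases}\varphi_o^k,&0\le k<M,\\\sqrt t,&k=M.\end{cases}\tag{19}$$
Lagrange interpolation gives
$$x_i^0=t^{-M-1/2}\Big(\prod_{1\le j\le M+1,\ j\ne j_i}(j_i-j)^{-1}+O(\sqrt t)\Big).\tag{20}$$
Thus the *free part* $(tj_i)^kx_i^0$ has modulus at least of order $t^{-1/2}$ for $k\le M$. For $k\ge M+1$ it is $O(\sqrt t)\varrho^k$.

*Step 3: The relays follow the orbit.* Run the relay equations of (12), driven by the sequences $x_c^k,g_c^k$. Write $x_i^k=(tj_i)^kx_i^0+z^k\xi_i^k$ and $g_i^k=z^k\gamma_i^k$, so that $\xi_i^0=\gamma_i^0=0$. Subtracting the equations of the orbit gives
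$$\begin{aligned}z(\gamma_i^{k+1}-G_i)&=tj_i(\gamma_i^k-G_i)+o_i^T(\gamma_c^k-G_c),\\z(\xi_i^{k+1}-X_i)&=tj_i(\xi_i^k-X_i)+o_i^T(\xi_c^k-X_c)-\alpha(z^{-k}d_i^k-\mathcal K_i).\end{aligned}\tag{21}$$
The terms containing $o_i^T$ have modulus at most $2\eta\varrho^k$. For small $t$, the first equation yields
$$|\gamma_i^k-G_i|\le8\eta\varrho^k\le\eta_0\varrho^k/4\qquad(k\ge1).\tag{22}$$
In particular $y_i^p\ne0$ for all $p\ge0$.

By Theorem 1, $\xi_i^k=O(1)$ for $k\le M+1$. Together with (20), this shows that the pairs $p=0,\dots,M$ have nonzero steps and ratios of size $O(\sqrt t)$.

We claim that $|\xi_i^k-X_i|\le\eta_0/4$ for all $k\ge1$. Suppose that this holds up to time $k$, which is vacuous for $k=0$. By (20) and (22), the normalized points at times $M+1,\dots,k$ are calm. Lemma 6(b) therefore applies to the window at time $k$. From (21),
$$|\xi_i^{k+1}-X_i|\le O(t)+2\eta+\alpha C_M(|\gamma_i^k|+1).$$
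This is at most $\eta_0/4$ for small $c_0$ and $t$, since $|\gamma_i^k|$ has a bound independent of $M$. The claim follows.

We next show that
$$|\xi_i^k-X_i|\le\eta_0\varrho^k\qquad(k\ge1).\tag{23}$$
For $k\le2M+1$ this follows from the claim and $\varrho^{2M+1}\ge1/4$. Let $k\ge2M+1$, and suppose that (23) holds up to time $k$. The last $M+1$ normalized points are calm, and they are within $2\eta_0\varrho^{k-M}\le4\eta_0\varrho^k$ of $(X_i,G_i)$. Lemma 6(a) and (21) give
$$|\xi_i^{k+1}-X_i|\le\big(tj_i+\tfrac1{16}+4c_0\big)\eta_0\varrho^k\le\eta_0\varrho^{k+1}$$
for $c_0\le1/16$ and small $t$. This proves (23).

*Step 4: Closing the loop.* Define the residual inputs to the core by
$$u_x^k=z^{-k}\Big(t\sum_{i\ge3}o_ix_i^k-\varphi^k\Big)-t\sum_{i\ge3}o_iX_i,\qquad u_g^k=t\sum_{i\ge3}o_i(\gamma_i^k-G_i).$$
By (19), the free parts cancel $\varphi^k$ for $k<M$. Their contribution for $k\ge M$ is $O(\sqrt t)\varrho^k$. With (22) and (23), both residuals are $O(\sqrt t)\varrho^k$.

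Let $u^k(\Delta)$ have newest point $z^{-1}(u_x^k,\,Au_x^k+u_g^k)$ and zeros elsewhere. Define
$$\mathcal T(\Delta)=\mathcal G\big(N_t(\Delta)+u(\Delta)\big).$$
Then $\|\mathcal T(\Delta)\|_\varrho\le\eta/2+O(\sqrt t)\le\eta$ for small $t$. All pairs that occur have $s,y\ne0$, so each $u^k$ depends continuously on finitely many entries of $\Delta$. The series defining $\mathcal G$ converge uniformly on $\mathcal X$. Hence $\mathcal T$ is a continuous self-map of $\mathcal X$, and Schauder's theorem gives a fixed point.

At this fixed point, $\zeta^{k+1}=\Psi_t(\zeta^k)+u^k$ for all $k\ge0$. For $k\ge M$, the list $\zeta^k$ therefore consists of the actual normalized points at times $k-M,\dots,k$, and $z^k\mathcal K_c(\zeta^k)=d_c^k$. With the definition of $\varphi^k$, we obtain
$$\alpha z^k\mathcal K_c(\zeta^k)+\varphi^k=\alpha d_c^k\quad\text{for every }k\ge0.$$
Substituting this into (18) gives the core equations of (12). The relay equations hold by construction. Finally, $|x_1^k|\ge r^k(1-\eta)\ge r^k/2$. ∎

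### B. Lower Bound on the Dependence on the Memory

We call an instance *isotropic* if $d=2$ and every cost has the form $f_i(x)=\frac{a_i}2\|x-b_i\|^2$ with $a_i\ge0$. Based on the preceding lemmas, we obtain the main result.

**Theorem 2.** Consider (2) with damped limited-memory BFGS, and let $\mathcal B\tilde L\ge1$.

(a) For every $1<\Lambda<\Lambda_-$ there are $L,\mu>0$, $\sigma<1$ and $M_0$, depending only on $\Lambda,\beta,\mathcal B,\epsilon,\tilde L$, with the following property. For every $M\ge M_0$ and every $\alpha\ge\Lambda^{-M}$, there are an isotropic instance in $\mathcal P(L,\mu,\sigma)$ with $n=8(M+1)$ and an initial point such that $\|\mathbf x^k-\mathbf x^*\|\to\infty$ at a geometric rate.

(b) For every $1<\Lambda<4$ there are $C$ and $\sigma<1$, depending only on $\Lambda$, with the following property. If $C/\mathcal B\le L\le\tilde L$, then for all large $M$ the same divergence occurs for some $\alpha\le\Lambda^{-M}$, on an isotropic instance in $\mathcal P(L,L/C,\sigma)$ with $n=8(M+1)$.

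*Proof.* For (a), choose $\vartheta$ with $\Lambda<\sec^2\vartheta<\Lambda_-$. Take $|\chi|$ slightly below $\tilde L$, with $\operatorname{Re}(1/\chi)\notin\{\beta,\mathcal B\}$. If $\sec\vartheta<\Omega$, then $\operatorname{Re}\chi>\frac1{4(\beta+\epsilon)}$. Otherwise $\vartheta<\pi/3$ and $\operatorname{Re}(1/\chi)<1/\tilde L\le\mathcal B$. In both cases $\chi$ is undamped and regular by (F1).

Take the design of Lemma 5(a). Both $C_M$ and $\lambda(\psi_1)$ are bounded in $M$. The first and third conditions in (17) thus hold for all $\alpha\le\alpha_0$, where $\alpha_0>0$ does not depend on $M$. For $\alpha\ge\Lambda^{-M}$, (14) gives
$$\alpha\lambda(\psi_0)\ge\beta\Lambda^{-M}\ell(\psi_0)^{2M-2}\to\infty.$$
Lemmas 8 and 4 now give divergence for $\Lambda^{-M}\le\alpha\le\alpha_0$ and large $M$. By Lemma 7 and compactness of $I$, the constants $L,\mu,\sigma$ can be chosen independently of $M$ and $\alpha$.

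For $\alpha>\alpha_0$, give every node the cost $\frac a2\|x\|^2$, use exact averaging, and start all nodes at the same nonzero point. Every pair has ratio $a$. By the secant equation,
$$x^{k+1}=(1-\alpha a\,\mathsf h_k)x^k,\qquad\min\{\beta,1/\bar\chi\}\le\mathsf h_k\le\bar m.\tag{24}$$
For $a=3\max\{1/\beta,\bar\chi\}/\alpha_0$, each factor is at most $-2$. Enlarging $L$ and decreasing $\mu$ to include this instance completes (a).

For (b), take the design of Lemma 5(b). Let $\psi$ be the midpoint of $I$ and put $\alpha=\ell(\psi)^{-2M}\le\Lambda^{-M}$. Here $C_M=O(\Lambda^M)$, and $|\ell|$ is strictly decreasing on $I$. By (14), all three conditions in (17) hold for large $M$. Apply Lemmas 8 and 4. ∎

The theorem also limits the iteration complexity. Let $N(M)$ be the least $N$ for which some constant step size gives $\Phi_k\le\Phi_0/4$ for all $k\ge N$, on every instance in $\mathcal P(L,\mu,\sigma)$ and from every initial point.

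**Corollary 1.** Fix $\Lambda$ and the class of Theorem 2(a). For all large $M$, damped limited-memory BFGS satisfies
$$\frac{\Lambda^M}{2\mu\bar m}\le N(M)=O(M\Lambda_+^M).$$
On the same class, the damped regularized limited-memory DFP method of [2], with a fixed regularization $\rho>0$, satisfies $N(M)=O(M)$.

*Proof.* Theorem 2(a) excludes $\alpha\ge\Lambda^{-M}$. For smaller $\alpha$, use (24) with $a=\mu$. Halving $\|x^k\|$ then takes at least $1/(2\alpha\mu\bar m)$ steps. The upper bound follows from Theorem 1 and Lemma 2. For DFP, [2, Theorem 1] gives (3) with $M_1\ge\rho$ and $M_2=\mathcal B+M(4\mathcal B+4\epsilon+\rho)$, and Lemma 2 applies. ∎

**Remark 1.** We add four comments on Theorems 1 and 2.

1) The best base that is valid for all classes lies between $\max\{\Omega^2,4\}$ and $\Omega^2+9$. The first least-squares experiment in [2] uses $\tilde L=10$, $\beta=0.04$, $\epsilon=3$ and $\mathcal B=10^4$. For these parameters the base lies between $14786$ and $14796$, whereas $(1+\omega)^2\approx1.7\times10^{11}$.

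2) The eigenvalue bound is nearly attained along actual runs. By Lemma 2, the divergent run with $\alpha=\Lambda^{-M}$ must have $\sup_{i,k}\|H_i^k\|_2>(1-\sigma)^2\Lambda^M/(105L)$.

3) Disagreement is the only cause of this growth. There is no sampling noise, and every instance that we construct has $\max_ia_i\le4\cdot\frac1n\sum_ia_i$. If a single machine minimizes the same $F$, then every $\hat y$ is parallel to its $s$ and every $V$ is an orthogonal projection. It follows from (6) that $H^k\preceq\bar mI_2$ for every $M$.

4) The lower bounds concern the worst case. The instance depends on $M$ and $\alpha$. In the rotating instances the graph is complete, half of the nodes have zero cost, and the initial point is specially chosen with a large disagreement. We make no claim about random or consensual initial points. In Theorem 2(a), our constant $L$ exceeds $\tilde L$, and our $\sigma$ approaches one as $\Lambda$ approaches $\Lambda_-$. Theorem 2(b) shows that an exponential restriction remains for $C/\mathcal B\le L\le\tilde L$, but it does not identify the base there.

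## V. Conclusions

We have shown that the exponential dependence on the memory size in the analysis of decentralized damped limited-memory BFGS cannot be removed. With exact gradients and $\mathcal B\tilde L\ge1$, the worst-case base over all problem classes lies between $\max\{\Omega^2,4\}$ and $\Omega^2+9$. The lower bound already holds for least-squares costs whose Hessians are multiples of the identity. On the same class, regularized limited-memory DFP has complexity at most linear in the memory size. It remains open whether BFGS needs exponentially small steps on a fixed network, or when all nodes start from the same point.
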